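# A Short Proof of Scale-free Global Regulated State Synchronization for Neutrally Stable, Double-integrator and Mixed-case Agents Subject to Input Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the six theorems of Liu, Nojavanzadeh, Saberi and Stoorvogel on global regulated state synchronization by linear observer-based protocols. The agents are identical, controllable, observable and subject to input saturation. They are neutrally stable, double integrators, or mixtures of undamped oscillators with as many single and double integrators in total as there are inputs. The graph is any fixed directed graph in which every agent can be reached from the exosystem. We work with one agent at a time. An energy inequality shows that its input is square integrable, and detectability then forces its tracking error to zero. No Lyapunov function for the network and no invariance principle is needed, and only textbook facts about linear systems are quoted.

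**Key Words:** Multi-agent systems, Input saturation, Regulated state synchronization, Detectability

## 1 Introduction

A multi-agent system (MAS) synchronizes when its agents, using only information from their neighbors, approach a common trajectory. The survey [9] describes the subject and its applications. Protocols that also exchange internal variables have been designed for identical linear agents [11] and for non-introspective agents, which have no absolute measurement of their own state or output [2].

Input saturation makes it harder to synchronize from all initial conditions. Neutrally stable and double-integrator agents were treated on restricted classes of graphs in [8] (continuous time) and [15] (discrete time). Scale-free protocols, whose design uses neither the graph nor the number of agents, appear in [5] with a nonlinear gain. Liu, Nojavanzadeh, Saberi and Stoorvogel [3] showed that linear gains suffice for neutrally stable, double-integrator and mixed-case agents, provided every agent can be reached from the exosystem.

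The proofs in [3] use a Lyapunov function for the entire network. It contains the solution of a graph-dependent matrix inequality, scaled to dominate a cross term, and convergence is deduced from LaSalle's principle. The later discrete-time paper [4] follows the same pattern. For the mixed case, [3] asserts positive definiteness of this function without proof. It also refers to [10, Section 4.7.1 and Theorem 4.61] for the existence of the gain and for the analysis of the invariant set.

In this paper we prove Theorems 1–6 of [3], for the same protocols and all the gains allowed there. The argument is simpler in three respects.

- The network enters each agent only through a decaying error. In the energy inequality this error multiplies the bounded signal $\sigma(u)$, so the term can simply be integrated. The matrix inequality and the cross-term estimate disappear.
- The energy only has to bound the input. We never need to show that it is positive definite or radially unbounded in the state, or to bound the state in advance.
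- For the mixed case, the decomposition $\mathbb R^n=\operatorname{im}A+\operatorname{im}B$ gives both the gain and the required observability in a few lines. Nothing from [10] is assumed.

Several ingredients come from earlier work. The protocols, the error coordinates and the single-agent energies are those of [3]. The energy for agents with double integrators is of the classical Lur'e–Postnikov type, used for saturated systems by Tyan and Bernstein [14] and in [10]. Agents are treated separately, with integrable errors, in [5], where the nonlinear gain never activates the saturation. Integral estimates for saturated neutrally stable systems appear in [6]. Deducing convergence from integrability is also a familiar technique [1, 12], and [7] combines it with observability for saturated passive systems. Our contribution is the shorter proof assembled from these ideas, including the linear algebra of Section 6.

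### Notations and definitions

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $v^*$ for the conjugate transpose, and $\mathcal L_p$ for the Lebesgue spaces on $[0,\infty)$. Definite and semidefinite matrices are symmetric. A matrix is *Hurwitz* if its eigenvalues have negative real parts. We use two standard facts [13].

**(F1)** Let $(A,B)$ be controllable. Then $\operatorname{im}A+\operatorname{im}B=\mathbb R^n$, no eigenvector of $A^T$ lies in $\ker B^T$, and only $p=0$ satisfies $B^T(A^T)^kp=0$ for all $k\ge0$.

**(F2)** The pair $(G,A)$ is *detectable* if no eigenvector of $A$ with eigenvalue in the closed right half plane lies in $\ker G$. In that case $A-HG$ is Hurwitz for some $H$. The pair is *observable* if only $v=0$ satisfies $GA^kv=0$ for all $k\ge0$. Observable pairs are detectable.

A weighted directed graph on $\{1,\dots,N\}$ is given by constants $a_{ij}\ge0$ with $a_{ii}=0$. There is an edge from $j$ to $i$ when $a_{ij}>0$. The Laplacian $L$ has diagonal entries $\sum_j a_{ij}$ and off-diagonal entries $-a_{ij}$.

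## 2 Problem Formulation

The agents and the exosystem are

$$
\dot x_i=Ax_i+B\sigma(u_i),\quad y_i=Cx_i,\qquad\qquad \dot x_r=Ax_r,\quad y_r=Cx_r, \tag{1}
$$

where $i=1,\dots,N$, $x_i,x_r\in\mathbb R^n$ and $u_i\in\mathbb R^m$. The map $\sigma$ applies $\operatorname{sat}(s)=\operatorname{sgn}(s)\min(1,|s|)$ to each component. Put $\tilde x_i=x_i-x_r$.

The agents in a nonempty set $\mathscr C$ measure $y_i-y_r$. Let $\iota_i=1$ for $i\in\mathscr C$ and $\iota_i=0$ otherwise, and let $\bar L=[\bar\ell_{ij}]=L+\operatorname{diag}(\iota_i)$. Agent $i$ receives

$$
\bar\zeta_i=\sum_j a_{ij}(y_i-y_j)+\iota_i(y_i-y_r)=C\sum_j\bar\ell_{ij}\tilde x_j .
$$

Each protocol has an internal variable $\chi_i\in\mathbb R^n$. A localized information exchange supplies

$$
\hat\zeta_{i1}=\sum_j a_{ij}(\chi_i-\chi_j),\qquad \hat\zeta_{i2}=\sum_j a_{ij}\big(\sigma(u_i)-\sigma(u_j)\big).
$$

**Definition 1.** The set $\mathbb G^N_{\mathscr C}$ consists of the graphs on $N$ nodes in which every node belongs to $\mathscr C$ or can be reached from $\mathscr C$ by a directed path.

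**Problem 1** (scalable global regulated state synchronization [3]). From $(A,B,C)$ alone, design a linear protocol driven by $\sigma(u_i)$ and the signals above such that $x_i(t)-x_r(t)\to0$ for every $i$. This must hold for every $N$, every graph in $\mathbb G^N_{\mathscr C}$, and all initial states of the agents, the exosystem and the protocols.

**Remark 1.** A solution also gives $x_i-x_j\to0$ for all $i,j$. The closed loops below are globally Lipschitz, so their solutions exist for all $t\ge0$ and are continuously differentiable.

## 3 MAS with a General Linear Gain

The six protocols of [3] have two forms, one for each type of coupling, and otherwise differ only in a gain $G\in\mathbb R^{m\times n}$. In this section we reduce both forms to the single-agent system

$$
\dot x=Ax+B\sigma(u),\qquad u=Gx+\delta,\qquad \delta\text{ and }\dot\delta\text{ decay exponentially}, \tag{2}
$$

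and give a convergence test for it. We assume that the graph is in $\mathbb G^N_{\mathscr C}$ and that no eigenvalue of $A$ has positive real part. The latter holds for all three classes of agents.

### 3.1 Full-state coupling

> **Protocol 1** (for $C=I$).
> $$\dot\chi_i=A\chi_i+B\sigma(u_i)+\bar\zeta_i-\hat\zeta_{i1}-\iota_i\chi_i,\qquad u_i=G\chi_i .$$

**Lemma 1.** *Under Protocol 1, each pair $(x,u)=(\tilde x_i,u_i)$ satisfies (2).*

*Proof.* Let $e_i=\tilde x_i-\chi_i$, so that $u_i=G\tilde x_i+\delta$ with $\delta=-Ge_i$. Since $\hat\zeta_{i1}+\iota_i\chi_i=\sum_j\bar\ell_{ij}\chi_j$, the stacked error satisfies

$$
\dot e=(I\otimes A-\bar L\otimes I)e. \tag{3}
$$

It suffices to show that this matrix is Hurwitz. Its eigenvalues are the differences $\lambda-\mu$ of an eigenvalue $\lambda$ of $A$ and an eigenvalue $\mu$ of $\bar L$. So we need the well-known fact that $\operatorname{Re}\mu>0$, whose proof we recall.

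Let $\bar Lv=\mu v$, scaled so that all $|v_j|\le1$ and some entry equals $1$. Whenever $v_i=1$,

$$
\operatorname{Re}\mu=\iota_i+\sum_j a_{ij}(1-\operatorname{Re}v_j).
$$

If $\operatorname{Re}\mu\le0$, every term on the right vanishes. Then $i\notin\mathscr C$, and $v_j=1$ for every $j$ with an edge to $i$. Following a path from $\mathscr C$ to $i$ backwards gives a contradiction. ∎

### 3.2 Partial-state coupling

> **Protocol 2.** Take any $F$ such that $A-FC$ is Hurwitz, and set
> $$\begin{aligned}\dot{\hat x}_i&=A\hat x_i+B\hat\zeta_{i2}+F(\bar\zeta_i-C\hat x_i)+\iota_iB\sigma(u_i),\\ \dot\chi_i&=A\chi_i+B\sigma(u_i)+\hat x_i-\hat\zeta_{i1}-\iota_i\chi_i,\qquad u_i=G\chi_i .\end{aligned}$$

By (F2), such an $F$ exists when $(C,A)$ is observable.

**Lemma 2.** *Under Protocol 2, each pair $(x,u)=(\tilde x_i,u_i)$ satisfies (2).*

*Proof.* Keep $e_i$ and $\delta$ as before, and let $\bar e_i=\sum_j\bar\ell_{ij}\tilde x_j-\hat x_i$. Since $\hat\zeta_{i2}+\iota_i\sigma(u_i)=\sum_j\bar\ell_{ij}\sigma(u_j)$, the inputs cancel again:

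$$
\dot e=(I\otimes A-\bar L\otimes I)e+\bar e,\qquad \dot{\bar e}=\big(I\otimes(A-FC)\big)\bar e .
$$

This system is block triangular, and its diagonal blocks are Hurwitz by the argument following (3) and the choice of $F$. ∎

### 3.3 Convergence of a single agent

**Lemma 3.** *Let $(x,u)$ satisfy (2), with $(G,A)$ detectable. Suppose that a continuously differentiable function $V(t)\ge0$ satisfies*

$$
\dot V\le-\varepsilon\|\sigma(u)\|^2+\sigma(u)^Td,\qquad \|u\|\le c\,(1+V) \tag{4}
$$

*for some constants $\varepsilon,c>0$ and some $d\in\mathcal L_1$. Then $x(t)\to0$.*

*Proof.* Since $\|\sigma(u)\|\le\sqrt m$, integration gives

$$
V(t)+\varepsilon\int_0^t\|\sigma(u)\|^2\,ds\le V(0)+\sqrt m\,\|d\|_{\mathcal L_1}. \tag{5}
$$

Hence $\sigma(u)\in\mathcal L_2$ and $V$ is bounded. By (4), $\|u\|\le M$ for some $M\ge1$. For $|s|\le M$ we have $|s|\le M|\operatorname{sat}(s)|$, so $u\in\mathcal L_2$ as well.

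Choose $H$ such that $A-HG$ is Hurwitz, and rewrite (2) as

$$
\dot x=(A-HG)x+f,\qquad f=H(u-\delta)+B\sigma(u)\in\mathcal L_2. \tag{6}
$$

The state of a Hurwitz linear system with an $\mathcal L_2$ input tends to zero. To see this, split the variation-of-constants integral at $t/2$ and apply the Cauchy–Schwarz inequality to each half. ∎

To solve Problem 1 for a class of agents, it therefore remains to check (4) along (2) and the detectability of $(G,A)$.

## 4 MAS with Neutrally Stable Agents

**Assumption 1.** The pair $(A,B)$ is controllable and $(C,A)$ is observable. No eigenvalue of $A$ has positive real part, and those with zero real part are semi-simple.

Such an $A$ is similar to the direct sum of a Hurwitz matrix and a skew-symmetric matrix. Hence there is a $P>0$ with $PA+A^TP\le0$.

**Theorem 1** ([3, Theorems 1 and 2]). *Let Assumption 1 hold. Take any $P>0$ with $PA+A^TP\le0$ and any $\rho>0$, and set $G=-\rho B^TP$. Then Protocol 2 solves Problem 1, and so does Protocol 1 when $C=I$.*

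*Proof.* Let $V=\frac\rho2x^TPx$. Along (2),

$$
\dot V\le\rho\,\sigma(u)^TB^TPx=-\sigma(u)^T(u-\delta)\le-\|\sigma(u)\|^2+\sigma(u)^T\delta .
$$

Also $\|u\|\le\|G\|\|x\|+\|\delta\|\le c(1+V)$ for some $c$, because $P>0$ and $\delta$ is bounded. This proves (4).

For detectability, suppose $Av=\lambda v$, $\operatorname{Re}\lambda\ge0$ and $B^TPv=0$. The matrix $S=PA+A^TP\le0$ satisfies $v^*Sv=2(\operatorname{Re}\lambda)v^*Pv\ge0$, so $Sv=0$. This says that $A^T(Pv)=-\lambda Pv$. By (F1), $Pv=0$, and so $v=0$. Lemmas 1–3 complete the proof. ∎

## 5 MAS with Double-integrator Agents

In this section,

$$
A=\begin{pmatrix}0&I_m\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\I_m\end{pmatrix}. \tag{7}
$$

**Theorem 2** ([3, Theorems 3 and 4]). *Let (7) hold with $(C,A)$ observable. Take any $K=(K_1\ \ K_2)$ with $K_1<0$ and $K_2+K_2^T<0$ and any $\rho>0$, and set $G=\rho K$. Then Protocol 2 solves Problem 1, and so does Protocol 1 when $C=I$.*

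*Proof.* The matrix $\Lambda=\operatorname{diag}(0,-K_1)$ satisfies

$$
\Lambda\ge0,\qquad \Lambda A+A^T\Lambda=0,\qquad KA+B^T\Lambda=0,\qquad KB+B^TK^T<0. \tag{8}
$$

We derive (4) from (8) alone, without using the form (7). Write $u^1,\dots,u^m$ for the components of $u$, and let

$$
V=\frac\rho2x^T\Lambda x+\sum_{k=1}^m\int_0^{u^k}\operatorname{sat}(s)\,ds .
$$

The $k$th integral is nonnegative and at least $|u^k|-\frac12$. Thus $V\ge0$ and $\|u\|\le V+\frac m2$. Along (2),

$$
\begin{aligned}
\dot V&=\rho\,\sigma(u)^TB^T\Lambda x+\sigma(u)^T\big(\rho KAx+\rho KB\sigma(u)+\dot\delta\big)\\
&=\rho\,\sigma(u)^TKB\,\sigma(u)+\sigma(u)^T\dot\delta .
\end{aligned}
$$

Since $KB+B^TK^T<0$, this proves (4) with $d=\dot\delta$.

Every eigenvector of the matrix $A$ in (7) has the form $\binom{v_1}{0}$, and $K$ maps it to $K_1v_1\ne0$. So $(G,A)$ is detectable, and Lemmas 1–3 apply. ∎

## 6 MAS with Mixed-case Agents

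**Assumption 2.** The pair $(A,B)$ is controllable and $(C,A)$ is observable. The eigenvalue zero of $A$ has exactly $m$ Jordan blocks, each of size one or two, where $m$ is the number of inputs. All other eigenvalues are purely imaginary and semi-simple.

This includes Assumption 2 of [3], in which the nonzero eigenvalues are simple. By the real Jordan form, there is an invertible $\Gamma_x$ with

$$
\tilde A=\Gamma_xA\Gamma_x^{-1}=\operatorname{diag}\left(\begin{pmatrix}0&I\\0&0\end{pmatrix},\,0,\,A_\omega\right),\qquad \tilde B=\Gamma_xB,
$$

where $A_\omega$ is skew-symmetric and invertible, and some blocks may be absent. For $P_d>0$, define with the same partition

$$
\Lambda=\operatorname{diag}\left(\begin{pmatrix}0&0\\0&P_d\end{pmatrix},\,0,\,I\right).
$$

We use this block structure only through the immediate relations

$$
\Lambda\ge0,\qquad \Lambda\tilde A+\tilde A^T\Lambda=0,\qquad \ker\Lambda=\ker\tilde A. \tag{9}
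$$

The conditions imposed on the gain in [3] are

$$
K\tilde A+\tilde B^T\Lambda=0,\qquad K\tilde B+\tilde B^TK^T<0. \tag{10}
$$

**Theorem 3** ([3, Theorems 5 and 6]). *Let Assumption 2 hold, and take any $\Gamma_x$ and $P_d$ as above. Then (10) has a solution. Take any solution $K$ and any $\rho>0$, and set $G=\rho K\Gamma_x$. Then Protocol 2 solves Problem 1, and so does Protocol 1 when $C=I$.*

*Proof.* Replacing $x$ by $\Gamma_xx$ in (2) turns $(A,B,G)$ into $(\tilde A,\tilde B,\rho K)$. We use these coordinates and drop the tildes.

*Existence of $K$.* By (F1), every vector can be written as $Aw+Bz$. Since $A$ has rank $n-m$ and $B$ has $m$ columns, the vector determines $z$ and $Aw$. By (9), it also determines $\Lambda w$. Hence

$$
K(Aw+Bz)=-B^T\Lambda w-z \tag{11}
$$

defines a linear map. It satisfies $KA=-B^T\Lambda$ and $KB=-I$, and therefore (10).

*Energy.* Now let $K$ be any solution of (10). Relations (9) and (10) contain (8), so (4) holds by the computation in Section 5.

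*Observability of $(K,A)$.* We first claim that

$$
KA^kw=0\ \text{ for all }k\ge1\quad\Longrightarrow\quad\Lambda w=0. \tag{12}
$$

Indeed, for every $k\ge0$, (8) gives

$$
B^T(A^T)^k\Lambda w=(-1)^kB^T\Lambda A^kw=(-1)^{k+1}KA^{k+1}w=0,
$$

and (F1) proves the claim.

Suppose now that $KA^kv=0$ for all $k\ge0$. Then $Kv=0$, and $\Lambda v=0$ by (12). Write $v=Aw+Bz$. By (8),

$$
0=z^TKv+w^T\Lambda v=z^TKBz+z^T(KA+B^T\Lambda)w+w^T\Lambda Aw=z^TKBz .
$$

Since $KB+B^TK^T<0$, we get $z=0$ and $v=Aw$. Thus $w$ also satisfies the hypothesis of (12). Hence $\Lambda w=0$, and (9) gives $v=Aw=0$.

So $(\rho K,A)$ is observable, and Lemmas 1–3 complete the proof. ∎

**Remark 2.** The proofs in [3] also conclude that the origin of the error system is Lyapunov stable. In each of Theorems 1–3 this follows from the same estimates. Fix the graph and the protocol, and let the initial errors $(\tilde x,e,\bar e)$ tend to zero, omitting $\bar e$ for Protocol 1. Then $e$ and $\bar e$ tend to zero uniformly in time, and $V(0)$, $\|d\|_{\mathcal L_1}$ and $\|\delta\|_{\mathcal L_2}$ tend to zero. The constants $\varepsilon$, $c$ and $M$ can be kept fixed. Now (5) gives $\|f\|_{\mathcal L_2}\to0$, and (6) gives $\sup_t\|x(t)\|\to0$.

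## 7 Numerical Example

We illustrate formula (11) for a double integrator and an oscillator that share one saturated input:

$$
A=\begin{pmatrix}0&1&0&0\\0&0&0&0\\0&0&0&1\\0&0&-1&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\\0\\1\end{pmatrix},\qquad C=\begin{pmatrix}1&0&1&0\end{pmatrix}.
$$

Assumption 2 holds, and we take $\Gamma_x=I$ and $\Lambda=\operatorname{diag}(0,1,1,1)$. Formula (11) reads $KA=(0\ \ {-1}\ \ 0\ \ {-1})$ and $KB=-1$, so $K=(-1\ \ {-1}\ \ {-1}\ \ 0)$. With $F=(4\ \ 1\ \ 0\ \ 4)^T$, the matrix $A-FC$ has characteristic polynomial $(s+1)^4$.

By Theorem 3, Protocol 2 with $G=\rho K$ achieves $x_i-x_r\to0$ from all initial conditions, for every $\rho>0$, every $N$ and every graph in $\mathbb G^N_{\mathscr C}$.

## References

[1] C. I. Byrnes and C. F. Martin. An integral-invariance principle for nonlinear systems. *IEEE Trans. Automat. Control*, 40(6):983–994, 1995.

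[2] H. F. Grip, T. Yang, A. Saberi, and A. A. Stoorvogel. Output synchronization for heterogeneous networks of non-introspective agents. *Automatica*, 48(10):2444–2453, 2012.

[3] Z. Liu, D. Nojavanzadeh, A. Saberi, and A. A. Stoorvogel. Scale-free linear observer-based protocol design for global regulated state synchronization of homogeneous multi-agent systems with non-introspective agents subject to input saturation. arXiv:2004.13479, 2020.

[4] Z. Liu, A. Saberi, and A. A. Stoorvogel. Scalable global state synchronization of discrete-time double integrator multi-agent systems with input saturation via linear protocol. arXiv:2204.02129, 2022.

[5] Z. Liu, A. Saberi, A. A. Stoorvogel, and D. Nojavanzadeh. State synchronization for homogeneous networks of non-introspective agents in presence of input saturation: a scale-free protocol design. arXiv:1908.06535, 2019.

[6] W. Liu, Y. Chitour, and E. Sontag. On finite-gain stabilizability of linear systems subject to input saturation. *SIAM J. Control Optim.*, 34(4):1190–1219, 1996.

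[7] S. Marx. Semi-uniform stability estimates for impedance passive systems with saturated feedback. arXiv:2607.01861, 2026.

[8] Z. Meng, Z. Zhao, and Z. Lin. On global leader-following consensus of identical linear dynamic systems subject to actuator saturation. *Systems & Control Letters*, 62(2):132–142, 2013.

[9] R. Olfati-Saber, J. A. Fax, and R. M. Murray. Consensus and cooperation in networked multi-agent systems. *Proc. IEEE*, 95(1):215–233, 2007.

[10] A. Saberi, A. A. Stoorvogel, and P. Sannuti. *Internal and External Stabilization of Linear Systems with Constraints*. Birkhäuser, 2012.

[11] L. Scardovi and R. Sepulchre. Synchronization in networks of identical linear systems. *Automatica*, 45(11):2557–2562, 2009.

[12] A. R. Teel. Asymptotic convergence from $\mathcal L_p$ stability. *IEEE Trans. Automat. Control*, 44(11):2169–2170, 1999.

[13] H. L. Trentelman, A. A. Stoorvogel, and M. Hautus. *Control Theory for Linear Systems*. Springer, 2001.

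[14] F. Tyan and D. S. Bernstein. Global stabilization of systems containing a double integrator using a saturated linear controller. *Int. J. Robust Nonlinear Control*, 9:1143–1156, 1999.

[15] T. Yang, Z. Meng, D. V. Dimarogonas, and K. H. Johansson. Global consensus for discrete-time multi-agent systems with input saturation constraints. *Automatica*, 50(2):499–506, 2014.
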